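# Do *nlKrylov* Methods Forget Outdated Jacobians? Local Convergence and Order of Truncated nlGCRO and nlGMRESR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether truncation removes the outdated Jacobian information stored by the *nlKrylov* methods of Werner, Wan, and Międlar, and whether exact inner solves give these methods the speed of Newton's method. Both answers are negative. We work near a nonsingular root in $\mathbb R^n$, in exact arithmetic, without restarts or damping. In nlGCRO, old errors are carried by a product of projections. If the Jacobian is Lipschitz and is symmetric positive definite at the root, this product contracts, and the method converges locally for every number of inner steps and every window $k<n$. Symmetry cannot be dropped: for $k=1$, there are strongly monotone problems in the plane on which nlGCRO with exact inner solves fails from starting points arbitrarily close to the root. For nlGMRESR and nlLGMRES with exact inner solves and $2\le k<n$, the order of convergence is exactly the root $\tau_k>1$ of $\tau^{k+1}=\tau+1$, for generic $C^4$ problems and a set of starting points of density one.

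## 1. Introduction

Consider the root finding problem
$$f(x)=0,\qquad f:\mathbb R^n\to\mathbb R^n,$$
near a solution $x^*$ with nonsingular Jacobian $A=J_f(x^*)$. For inexact Newton methods, the accuracy of the linear solver governs the local behavior, and exact solves give quadratic convergence [3]. The nlTGCR method [7] and its nested extensions nlGMRESR, nlGCRO, and nlLGMRES [11] also keep $k$ search directions $P_j$, together with approximate images $V_j$ computed from earlier Jacobians. The quality of this memory is measured by the error matrix
$$W_j=J_f(x_j)P_j-V_j .$$

The convergence theorems in [7, 11] assume bounds involving $W_j$ along the whole iteration, and [11, Remark 5.1] points out that its assumption is not meant to be checked a priori. One might expect truncation to keep $W_j$ as small as the variation of $J_f$ over the last $k$ iterates. However, each direction is mixed into its successors before it is discarded. Tang et al. [10] noticed this effect for rounding errors in a variant of Anderson Acceleration and controlled it by restarts. We study what it does to Jacobian errors.

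Anderson Acceleration is known to be able to slow down Newton's method [5], and one-step bounds with exponent $3/2$ are given in [12]. For nonlinear GMRES, see [8]. These methods store raw iterates and residuals, so their analysis does not cover recursively updated directions.

**Contributions and Outline.** Our results concern the template [11, Algorithm 3], without restarts, damping, or linear updates.

1. For positive definite $A+A^T$, nlGCRO$(m,k)$ converges locally whenever a number $\Gamma_k(A)$, which depends only on $A$ and $k$, is less than one. This holds for all symmetric positive definite $A$, and hence at all nondegenerate minimizers of smooth functions (Theorem 4.2). To our knowledge, no earlier local convergence theorem for an unmodified *nlKrylov* method avoids hypotheses on the iterates.
2. For $n=2$, $k=1$, and exact inner solves, the threshold $\Gamma_k(A)=1$ is sharp under a nondegeneracy condition on $f''(x^*)$. Below it, the error generically decays like $e^{-cj^2}$, so the R-order is one. Above it, local convergence fails (Theorem 4.3).
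3. For $2\le k<n$ and exact inner solves, the generic order of nlGMRESR and nlLGMRES is exactly $\tau_k$ (Theorem 5.5). More memory lowers the order: $\tau_2\approx1.325$, $\tau_3\approx1.221$, and $\tau_{10}\approx1.068$.

Section 2 recalls the methods. Section 3 relates nlGCRO to secant updates and to the Gauss–Seidel method. Sections 4 and 5 contain the convergence theory.

**Notation.** We use the Euclidean inner product and norm, and $\mathcal R(V)$ is the range of $V$. We write $r_j=-f(x_j)$, $J_j=J_f(x_j)$, and $B=A^{-1}$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Terms with negative indices are omitted.

## 2. Background

Throughout, $J_f$ is Lipschitz near $x^*$ and $1\le k<n$.

### 2.1. The *nlKrylov* iteration

Let $P_j=[p_{j-k+1},\dots,p_j]$ and $V_j=[v_{j-k+1},\dots,v_j]$. At step $j$, a subroutine returns a vector $\widehat p_j$. Gram–Schmidt then produces a unit vector $v_j\perp\mathcal R(V_{j-1})$ and a vector $p_j$ with
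$$J_j\widehat p_j=\sum_{i=j-k}^j\beta_{ij}v_i,\qquad \widehat p_j=\sum_{i=j-k}^j\beta_{ij}p_i,\qquad \beta_{ij}=\langle v_i,J_j\widehat p_j\rangle. \tag{2.1}$$
The method breaks down if $\beta_{jj}=0$. Otherwise,
$$x_{j+1}=x_j+P_jV_j^Tr_j. \tag{2.2}$$
Any $k+1$ consecutive vectors $v_i$ are orthonormal. The sign of a pair $(p_j,v_j)$ does not affect the iterates, and we choose it freely.

We denote by $\alpha_j=\langle v_{j-k},r_j\rangle$ the residual component along the discarded vector, with $\alpha_j=0$ for $j<k$. We measure errors against $A$ by
$$z_j=Ap_j-v_j,\qquad Z_j=AP_j-V_j,\qquad\text{so that}\qquad W_j=Z_j+(J_j-A)P_j.$$
By (2.1),
$$\sum_{i=j-k}^j\beta_{ij}z_i=(A-J_j)\widehat p_j. \tag{2.3}$$
The homogeneous part of (2.3) is the recurrence found for rounding errors in [10, §3].

### 2.2. The subroutines

In nlGMRESR and nlLGMRES, $\widehat p_j$ comes from GMRES or augmented GMRES for $J_j\widehat p=r_j$. Exact inner solves give $\widehat p_j=J_j^{-1}r_j$ in both cases.

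In nlGCRO$(m,k)$, one applies $m$ steps of GMRES, started at zero, to
$$(I-V_{j-1}V_{j-1}^T)J_j\widehat p=\widetilde r_j:=(I-V_{j-1}V_{j-1}^T)r_j .$$
The Krylov space lies in $\mathcal R(V_{j-1})^\perp$, and the inner residual is $\widetilde r_j-\beta_{jj}v_j$.

Suppose that $\langle y,J_jy\rangle\ge a\|y\|^2$ for all $y$ and $\|J_j\|\le b$, with $a>0$. The compression of $J_j$ to $\mathcal R(V_{j-1})^\perp$ satisfies the same bounds. For such an operator, $m$ GMRES steps leave a relative residual of at most $(1-a^2/b^2)^{m/2}$ [4]. Hence
$$\widehat p_j\ne0,\qquad V_{j-1}^T\widehat p_j=0,\qquad \|(I-v_jv_j^T)\widetilde r_j\|\le\eta\|\widetilde r_j\| \tag{2.4}$$
with a fixed $\eta<1$, and with $\eta=0$ if $m\ge n$. If $\widetilde r_j=0$, GMRES supplies no direction. In that case we take any nonzero $\widehat p_j\perp\mathcal R(V_{j-1})$, and (2.4) still holds.

### 2.3. Residual coordinates

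For $f\in C^4$, define a homogeneous quadratic map $Q$ and a homogeneous cubic map $T$ by
$$g(r):=-A\big(f^{-1}(-r)-x^*\big)=r+Q(r)+T(r)+O(\|r\|^4).$$
For fixed $A$, the pair $(Q,T)$ and the pair $(f''(x^*),f'''(x^*))$ are polynomial functions of each other, so null sets correspond. Since $g'(r_j)=AJ_j^{-1}$,
$$(A-J_j)J_j^{-1}r_j=2Q(r_j)+3T(r_j)+O(\|r_j\|^4), \tag{2.5}$$
$$g(r_j)-AJ_j^{-1}r_j=-Q(r_j)-2T(r_j)+O(\|r_j\|^4). \tag{2.6}$$
The right-hand side of (2.6) is also the residual after a Newton step from $x_j$.

## 3. Connection of nlGCRO to existing methods

**Assumption 1.** The matrix $A+A^T$ is positive definite.

This assumption is in force in Sections 3 and 4. On a small ball around $x^*$, it gives the bounds of Section 2.2 with uniform $a,b$, as well as $\|f(x)\|\asymp\|x-x^*\|$.

### 3.1. Connection to secant updates

Since $B+B^T$ is positive definite, $(V^TBV)^{-1}$ is bounded uniformly over matrices $V$ with orthonormal columns. Set
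$$\Pi_j=V_j(V_j^TBV_j)^{-1}V_j^TB,\qquad E_j=Z_j(V_j^TBV_j)^{-1}V_j^TB,\qquad E_{-1}=0 .$$
Then $\Pi_j$ is a projection onto $\mathcal R(V_j)$, and $Z_j=E_jV_j$. The next lemma plays the role of the bounded deterioration estimates of Broyden, Dennis, and Moré [2]. It does not depend on the accuracy of the inner solve.

**Lemma 3.1.** *If $x_j$ lies in the above ball, step $j$ of nlGCRO does not break down, and*
$$\|E_j-E_{j-1}\Pi_j\|\le C\|r_j\|\,(1+\|E_{j-1}\|).$$

*Proof.* Since $V_{j-1}^T\widehat p_j=0$, (2.1) gives
$$a\|\widehat p_j\|^2\le\langle\widehat p_j,J_j\widehat p_j\rangle=\beta_{jj}\langle\widehat p_j,v_j\rangle.$$
Thus $\beta_{jj}\neq0$, and $y=\widehat p_j/\beta_{jj}$ satisfies $\|y\|\le1/a$. Put $c_j=V_{j-1}^TJ_jy$ and $e_j=(A-J_j)y$. Then (2.3) reads
$$z_j=-Z_{j-1}c_j+e_j,\qquad \|e_j\|\le\|J_j-A\|/a. \tag{3.1}$$
We have $Ay=v_j+V_{j-1}c_j+e_j$. Moreover, $E_{j-1}Ay=0$, because $V_{j-1}^Ty=0$. Therefore $-Z_{j-1}c_j=E_{j-1}(v_j+e_j)$, that is,
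$$z_j=E_{j-1}v_j+(I+E_{j-1})e_j.$$
The other columns of $Z_j$ satisfy $z_i=E_{j-1}v_i$. Hence $Z_j-E_{j-1}V_j$ has norm at most $(1+\|E_{j-1}\|)\|e_j\|$. Multiplying this matrix by $(V_j^TBV_j)^{-1}V_j^TB$ completes the proof. ∎

### 3.2. Connection to the Gauss–Seidel method

Let $n=k+1$. Then we may take $v_{j+n}=v_j$, and $\widehat p_j$ is a multiple of $v_j$ for $j\ge k$. Thus (2.1) becomes
$$\sum_{i=j-k}^{j}\langle v_i,J_jv_j\rangle\,p_i=v_j. \tag{3.2}$$
With $U=[v_0,\dots,v_k]$, this is one column of the equation $P(U^TJ_jU)=U$, whose solution is $P=J_j^{-1}U$. Solving (3.2) cyclically for $p_j$ is the Gauss–Seidel method for that equation. This suggests that symmetry matters.

## 4. Convergence analysis of nlGCRO

### 4.1. A criterion for local convergence

Let $g_N(A)$ be the supremum of $\|\Pi_{k}\Pi_{k+1}\cdots\Pi_{k+N-1}\|$ over all sequences $(v_i)$ in which any $k+1$ consecutive vectors are orthonormal. These numbers are submultiplicative. As for the joint spectral radius [9], we define
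$$\Gamma_k(A)=\lim_{N\to\infty}g_N(A)^{1/N}=\inf_N g_N(A)^{1/N}.$$
Each $g_N$ is continuous, so $\Gamma_k(A)<1$ is an open condition. The following estimate adapts the usual telescoping argument for products of orthogonal projections, cf. [6].

**Lemma 4.1.** *If $A$ is symmetric positive definite with condition number $\kappa$, then*
$$\Gamma_k(A)\le\Big(1-\frac1{k\kappa}\Big)^{1/(2k)}<1 .$$

*Proof.* Each $\Pi_j$ is an orthogonal projection for the norm $\|y\|_B^2=y^TBy$. Let $j\ge k$ and $y_0\in\mathcal R(V_j)$. For $1\le l\le k$, set $y_l=\Pi_{j+l}y_{l-1}$ and $d_l=y_{l-1}-y_l$.

The $l$-th column $v_{j-k+l}$ of $V_j$ is orthogonal to $\mathcal R(V_{j+l})$, and hence to $y_l$. Consequently,
$$y_0=\sum_{l=1}^k\langle v_{j-k+l},y_0-y_l\rangle v_{j-k+l}=\sum_{i=1}^k\sum_{l=i}^k\langle v_{j-k+l},d_i\rangle v_{j-k+l},$$
so $\|y_0\|\le\sum_i\|d_i\|$. By Cauchy–Schwarz and Pythagoras,
$$\|y_0\|_B^2\le k\kappa\sum_{i}\|d_i\|_B^2=k\kappa\big(\|y_0\|_B^2-\|y_k\|_B^2\big).$$
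Thus $\|\Pi_{j+k}\cdots\Pi_j\|_B^2\le1-1/(k\kappa)$. Taking adjoints reverses the order of the factors. Since $\Pi_j^2=\Pi_j$, a product of $Nk+1$ consecutive projections splits into $N$ such blocks. ∎

**Theorem 4.2.** *Let Assumption 1 hold and let $\Gamma_k(A)<1$, as is the case for every symmetric positive definite $A$. Let $m\ge1$, let $\eta<1$ be a bound in (2.4) near $x^*$, and let $\max\{\eta,\Gamma_k(A)\}<q<1$. For every $x_0$ sufficiently close to $x^*$, nlGCRO$(m,k)$ does not break down, converges to $x^*$, and satisfies*
$$\|r_j\|\le q^j\|r_0\|,\qquad \|W_j\|\le Cq^j\|r_0\|,\qquad \limsup_{j\to\infty}\|r_j\|^{1/j}\le\eta .$$
*If the inner solves are exact, then $\limsup_j\|r_j\|^{1/j^2}\le\Gamma_k(A)^{1/4}$.*

*Proof.* Suppose that $x_j$ is near $x^*$ and $\|E_j\|\le1$. Then $\|x_{j+1}-x_j\|\le C\|r_j\|$, and Taylor expansion gives
$$r_{j+1}=(I-V_jV_j^T)r_j+d_j,\qquad \|d_j\|\le\mu_j\|r_j\|,\qquad \mu_j=C(\|E_j\|+\|r_j\|).$$
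Here $(I-V_jV_j^T)r_j=(I-v_jv_j^T)\widetilde r_j+\alpha_jv_{j-k}$. Since $v_{j-k}$ is a column of $V_{j-1}$, the same expansion at step $j-1$ gives $|\alpha_j|\le\|d_{j-1}\|$. Hence
$$\|r_{j+1}\|\le(\eta+\mu_j)\|r_j\|+\mu_{j-1}\|r_{j-1}\|. \tag{4.1}$$

Fix $\gamma\in(\Gamma_k(A),q)$, so that $\|\Pi_{i+1}\cdots\Pi_j\|\le C\gamma^{j-i}$ for $0\le i\le j$. Assume inductively that $x_i$ lies in the ball with $\|r_i\|\le q^i\|r_0\|$ for $i\le j$, and that $\|E_i\|\le1$ for $i<j$. Lemma 3.1 gives
$$\|E_j\|\le C\sum_{i=0}^j\gamma^{j-i}\|r_i\|\le Cq^j\|r_0\|, \tag{4.2}$$
with $C$ independent of $j$. For small $\|r_0\|$, this yields $\|E_j\|\le1$ and $\eta+\mu_j+\mu_{j-1}/q\le q$, and $x_{j+1}$ stays in the ball. Now (4.1) closes the induction, and (4.2) gives the bound on $W_j$. Since $\mu_j\to0$, (4.1) also gives $\limsup\|r_j\|^{1/j}\le\eta$.

If $\eta=0$, then $\|r_j\|$ decays faster than any geometric sequence. The first inequality in (4.2) then gives $\mu_j\le C\gamma^j$ for every $\gamma\in(\Gamma_k(A),1)$. Thus
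$$\|r_{j+1}\|\le C\gamma^j(\|r_j\|+\|r_{j-1}\|).$$
Since $j+(j-1)^2/4=(j+1)^2/4$, induction gives $\|r_j\|\le M^{j+1}\gamma^{j^2/4}$ for some $M$. ∎

### 4.2. Sharpness in the plane

Let $n=2$ and $k=1$. For a unit vector $u$ with unit normal $u^\perp$, define the Gauss–Seidel factor
$$\rho(u)=\frac{\langle u,Au^\perp\rangle\langle u^\perp,Au\rangle}{\langle u,Au\rangle\langle u^\perp,Au^\perp\rangle}.$$
If $v_0=u$, the vectors $v_j$ alternate between $u$ and $u^\perp$. The formula for the inverse of a $2\times2$ matrix gives
$$\Pi_{j-1}v_j=-\frac{\langle v_{j-1},Av_j\rangle}{\langle v_j,Av_j\rangle}\,v_{j-1}.$$
Two consecutive factors multiply to $\rho(u)$. Hence the products $\Pi_i\cdots\Pi_j$ have growth rate $|\rho(u)|^{1/2}$, and
$$\Gamma_1(A)=\max_{\|u\|=1}|\rho(u)|^{1/2}.$$

**Theorem 4.3.** *Let $n=2$ and $k=1$, let $f$ be $C^4$ near $x^*$, and let Assumption 1 hold. Let $u$ be a unit vector with $\langle u,Q(u)\rangle\ne0$ and $\langle u^\perp,Q(u)\rangle\neq0$, and put $\rho=\rho(u)$. Start nlGCRO with exact inner solves at the point near $x^*$ with $r_0=\varepsilon u$.*

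*(a) If $0<|\rho|<1$, then for all small $\varepsilon>0$ the iterates converge to $x^*$, and*
$$\lim_{j\to\infty}\|W_j\|^{1/j}=|\rho|^{1/2},\qquad \lim_{j\to\infty}\|r_j\|^{1/j^2}=|\rho|^{1/8}.$$

*(b) If $|\rho|>1$, there is $\delta>0$, depending only on $A$, $u$, and the direction of $Q(u)$, with the following property. Let $\Omega$ be a convex neighborhood of $x^*$, possibly $\mathbb R^2$, on which $f$ is $C^1$ and $\|J_f-A\|\le\delta$. For all small $\varepsilon>0$, the iterates either leave $\Omega$ or fail to converge to $x^*$.*

*Proof.* The first step is a Newton step. By (2.3), (2.5), and (2.6),
$$z_0=2\varepsilon Q(u)+O(\varepsilon^2),\qquad r_1=-\varepsilon^2Q(u)+O(\varepsilon^3)\neq0.$$
For $j\ge1$, (3.1) reads $z_j=s_jz_{j-1}+e_j$, where $s_j=-\langle v_{j-1},J_jv_j\rangle/\langle v_j,J_jv_j\rangle$. With $\pi_j=s_1\cdots s_j$,
$$\frac{z_j}{\pi_j}=2\varepsilon Q(u)+O(\varepsilon^2)+\sum_{i=1}^j\frac{e_i}{\pi_i}. \tag{4.3}$$
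Let $\bar J_j$ be the mean of $J_f$ on the segment $[x_j,x_{j+1}]$, and set $\bar z_j=\bar J_jp_j-v_j$. Then
$$r_{j+1}=G_jr_j,\qquad G_j=v_{j+1}v_{j+1}^T-\bar z_jv_j^T,\qquad\det G_j=-\langle v_j,\bar z_j\rangle, \tag{4.4}$$
$$\|G_{j+1}G_j\|\le\|\bar z_j\|+\|\bar z_{j+1}\|+\|\bar z_j\|\|\bar z_{j+1}\|. \tag{4.5}$$
Also $\bar z_j-z_j=(\bar J_j-A)B(v_j+z_j)$, which is $O(\|r_j\|)$ when $\|z_j\|\le1$.

(a) The proof of Theorem 4.2 uses only the projections that actually occur, so it applies with $|\rho|^{1/2}$ in place of $\Gamma_1(A)$. Thus $\mu_j\le C\varepsilon$, and (4.1) gives $\|r_j\|\le\varepsilon(C\sqrt\varepsilon)^j$. It follows that $|\pi_j|\asymp|\rho|^{j/2}$ and $\sum_{i\ge1}\|r_i\|/|\pi_i|=O(\varepsilon^{3/2})$.

By (4.3), each of $z_j$, $\bar z_j$, and $W_j$ equals $2\varepsilon\pi_j(Q(u)+O(\sqrt\varepsilon))$ for $j\ge1$. By (4.4) and (4.5), $G_{j+1}G_j$ has norm $O(\varepsilon|\rho|^{j/2})$ and determinant of modulus $\asymp\varepsilon^2|\rho|^j$. Both its singular values are therefore $\asymp\varepsilon|\rho|^{j/2}$. Hence $\|r_{j+2}\|\asymp\varepsilon|\rho|^{j/2}\|r_j\|$, with $r_1,r_2\ne0$. For fixed $\varepsilon$, this gives $\log\|r_j\|=\frac{j^2}8\log|\rho|+O(j)$.

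(b) Assume that all iterates lie in $\Omega$. For small $\delta$, the Jacobian is uniformly positive definite on $\Omega$, so (3.1) remains valid and $\|f(x)\|\asymp\|x-x^*\|$ there. Moreover, there are $\Lambda\ge\lambda>1$ with
$$c\lambda^{j-i}\le|\pi_j/\pi_i|\le\Lambda^{j-i}\quad(0\le i\le j),\qquad \|e_j\|\le C\min\{1,\|r_j\|\}. \tag{4.6}$$

*Step 1: the first error dominates.* Let $L=\log(1/\varepsilon)$ and $\theta\in(0,\frac12]$. Let $N$ be the first index with $|\pi_N|\ge\varepsilon^{-1-\theta}$. Then $N\le C_1L$, with $C_1$ independent of $\theta$. We claim that, for small $\theta$,
$$\|r_j\|\le\varepsilon^{3/2}\qquad(1\le j\le N). \tag{4.7}$$
This holds for $j=1$. If it holds up to some $j<N$, then (4.3) gives $\|z_i\|\le C\varepsilon|\pi_i|$ for $i\le j$.

Put $N_0=\lfloor L/(3\log\Lambda)\rfloor$. For $i\le\min\{j,N_0\}$ we have $\|\bar z_i\|\le C\varepsilon^{2/3}$, so (4.5) yields $\|r_{i+1}\|\le\varepsilon^{1/2}\|r_{i-1}\|$ when $i\ge1$. This settles the case $j<N_0$. If $j\ge N_0$, it gives $\|r_{N_0}\|\le\varepsilon^{N_0/4}\le e^{-c_1L^2}$. Since $\|G_i\|\le C\varepsilon^{-\theta}$ for $i\le j$,
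$$\|r_{j+1}\|\le e^{-c_1L^2}(C\varepsilon^{-\theta})^{C_1L}\le\varepsilon^{3/2},$$
provided that $\theta<c_1/C_1$ and $\varepsilon$ is small. This proves (4.7).

Splitting the sum in (4.3) at $N$ now gives $z_j/\pi_j=2\varepsilon(Q(u)+O(\varepsilon^\theta))$ for all $j$. By (4.6), this sequence has a limit $d$, and
$$Ap_j=\pi_jd+O(1),\qquad \langle d,u\rangle\ne0,\qquad\langle d,u^\perp\rangle\ne0. \tag{4.8}$$

*Step 2: the iteration does not terminate.* Let $j\ge1$. If $\|z_j\|\le1$, then $j<N$ by (4.6), so $\bar z_j=z_j+O(\varepsilon^{3/2})$, while $\|z_j\|\ge c\varepsilon$. If $\|z_j\|>1$, then $\|\bar z_j-z_j\|\le2\delta\|B\|\|z_j\|$. In both cases, for small $\delta$ and $\varepsilon$, the vector $\bar z_j$ is nonzero and nearly parallel to $Q(u)$. Thus $\det G_j\neq0$, and no residual vanishes.

*Step 3: the iteration does not converge to $x^*$.* Fix $\varepsilon$ and suppose that $\xi_j=A(x_j-x^*)\to0$. There are infinitely many $j$ with $\|\xi_j\|=\sup_{i\ge j}\|\xi_i\|>0$, and we let $j\to\infty$ along them. Since $\xi_{i+1}-\xi_i=\langle v_i,r_i\rangle Ap_i$, (4.6) and (4.8) give
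$$\sum_{i\ge j}|\langle v_i,r_i\rangle|\le\sum_{i\ge j}\frac{2\|\xi_j\|}{\|Ap_i\|}=o(\|\xi_j\|).$$
As $r_j=-\xi_j+o(\|\xi_j\|)$, it follows that $\langle v_j,\xi_j\rangle=o(\|\xi_j\|)$.

Let $d^\perp$ be a unit normal of $d$. By (4.8), $\langle d^\perp,Ap_i\rangle$ is bounded, so
$$\langle d^\perp,\xi_j\rangle=-\sum_{i\ge j}\langle v_i,r_i\rangle\langle d^\perp,Ap_i\rangle=o(\|\xi_j\|).$$
Also by (4.8), $d^\perp$ is linearly independent of each of $u$ and $u^\perp$. Hence $\|\xi_j\|=o(\|\xi_j\|)$, a contradiction. ∎

To illustrate the theorem, consider
$$f(x)=\begin{bmatrix}1&-s\\ s&1\end{bmatrix}x+\delta\begin{bmatrix}\log(1+\|x\|^2)\\0\end{bmatrix},\qquad 0<\delta<1 .$$
This map is strongly monotone, $A$ has condition number one, and $\|J_f-A\|\le\delta$ on $\mathbb R^2$. Here $\rho\equiv-s^2$, and $Q(u)$ is a positive multiple of $[1,0]^T$. For $|s|<1$, nlGCRO$(m,1)$ converges locally for every $m$. For $|s|>1$ and small $\delta$, nlGCRO$(2,1)$ fails to converge to the root from $r_0=\varepsilon[1,1]^T$ for all small $\varepsilon>0$, although every inner system is solved exactly.

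## 5. Convergence analysis of nlGMRESR and nlLGMRES

**Assumption 2.** The function $f$ is $C^4$ near $x^*$, the window satisfies $2\le k<n$, and $\widehat p_j=J_j^{-1}r_j$.

This assumption is in force throughout the section, and $A$ may be any nonsingular matrix. We write $\tau=\tau_k$ for the root greater than one of $\tau^{k+1}=\tau+1$. Since $k\ge2$, we have $\tau^2<2$.

### 5.1. A single step

Now $\beta_{ij}=\langle v_i,r_j\rangle$. Comparing (2.1) with (2.2) gives
$$x_{j+1}=x_j+J_j^{-1}r_j-\alpha_jp_{j-k}. \tag{5.1}$$
The first $k$ steps are thus Newton steps. Later steps omit the part of the Newton correction carried by the discarded direction.

**Lemma 5.1.** *Let $j\ge k$ and $l=j-k$. Suppose that $x_j$ is near $x^*$, that $\alpha_j\ne0$, and that $\|z_l\|+\|r_j\|^2/|\alpha_j|$ is sufficiently small. Then step $j+1$ does not break down. For some $\widetilde z=z_l+O(\|r_j\|^2/|\alpha_j|)$, some $\nu=1+O(\|\widetilde z\|)$, and a suitable sign of $v_{j+1}$,*
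$$r_{j+1}=\alpha_j(v_l+\widetilde z),\qquad \alpha_{j+1}=\alpha_j\langle v_{l+1},\widetilde z\rangle,$$
$$\|v_{j+1}-v_l\|\le C\operatorname{dist}(\widetilde z,\operatorname{span}\{v_l,\dots,v_j\}),$$
$$\nu z_{j+1}=-\sum_{q=l+1}^{j}\langle v_q,\widetilde z\rangle z_q+O(|\alpha_j|).$$
*The constants depend only on $f$ and $k$.*

*Proof.* By (5.1) and (2.6), $g(r_{j+1})=\alpha_j(v_l+z_l)+O(\|r_j\|^2)$. Since $|\alpha_j|\le\|r_j\|$, we have $r_{j+1}=g(r_{j+1})+O(\|r_j\|^2)$. This defines $\widetilde z$ and gives $\beta_{q,j+1}=\alpha_j\langle v_q,\widetilde z\rangle$ for $l<q\le j$.

Orthogonalizing $r_{j+1}$ against $V_j$ leaves $\alpha_j\big[(1+\langle v_l,\widetilde z\rangle)v_l+\widetilde z^\perp\big]$, where $\widetilde z^\perp$ is the part of $\widetilde z$ orthogonal to $v_l,\dots,v_j$. Write the bracket as $\nu v_{j+1}$ with $\nu>0$, so that $\beta_{j+1,j+1}=\nu\alpha_j$. The last formula is (2.3) at step $j+1$, divided by $\alpha_j$ and estimated by (2.5). ∎

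If the term $q=l+1$ dominates, then $\|z_{l+k+1}\|$ is roughly $\|z_l\|\|z_{l+1}\|$, which explains the equation for $\tau$. We must show that this term eventually does dominate, and that no earlier cancellation causes a breakdown.

### 5.2. Exponents and regular directions

Let $\chi_l=0$ if $l\equiv0$ or $1\pmod{k+1}$, and $\chi_l=1$ otherwise. Define
$$h_0=h_1=1,\qquad h_2=\dots=h_k=2,\qquad h_{l+k+1}=h_l+h_{l+1},\qquad b_l=h_l-\chi_l,$$
$$a_k=a_{k+1}=2^k,\qquad a_{j+2}=a_{j+1}+b_{j-k}+\chi_{j-k+1}\quad(j\ge k).$$
Note that $b_0=\dots=b_k=1$ and $b_{l+k+1}=b_l+h_{l+1}$. For $\|r_0\|=\varepsilon$, the numbers $a_j$ and $b_j$ will be the exponents of $\varepsilon$ in $r_j$ and $z_j$.

**Lemma 5.2.** *The sequence $h_l$ is nondecreasing, and $h_l/\tau^l$ has a positive limit. For $j\ge k$,*
$$2a_j-a_{j+1}-b_{j-k}=a_j-b_j\ge\max\{2,c\tau^j\}.$$

*Proof.* We have $h_{k+1}=2$ and $h_{k+2}=3$. The sequences $h_{l+1}-h_l$, $2h_l-h_{l+2}$, and $h_l-\tau^{l-k}$ satisfy the recurrence of $h$ and are nonnegative for $l\le k$. Hence they are nonnegative for all $l$. The root $\tau$ is simple. Any other root $\zeta$ has $|\zeta|^{k+1}<|\zeta|+1$, so $|\zeta|<\tau$. This proves the first two claims.

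For $j=k$, both sides of the identity equal $2^k-1$. For $j>k$, it follows from
$$a_{j+1}-a_j+b_{j-k}=b_{j-k-1}+h_{j-k}=b_j.$$
For $j>k$, put $D_j=a_j-\chi_j-h_j\le a_j-b_j$. Then $D_{k+1}=D_{k+2}=2^k-2\ge2$. Since $a_{j+2}-a_j=h_j-\chi_j+\chi_{j+2}$, we get $D_{j+2}-D_j=2h_j-h_{j+2}$. This is nonnegative, and it is at least $c\tau^j$ for large $j$ because $\tau^2<2$. ∎

For a unit vector $u$, set $u_0=u$ and $u_{i+1}=-Q(u_i)$. Suppose that $u_0,\dots,u_k$ are linearly independent. Let $[u_0,\dots,u_k]=[\phi_0,\dots,\phi_k]S$ be the QR factorization with positive diagonal, indexed from zero. Put $(\sigma_{il})=S^{-1}$, and $t_i=\langle\phi_i,T(u)\rangle$ for $2\le i\le k$. For $0\le l\le k$, define
$$F_{il}=-2S_{i1}\sigma_{0l}\quad(i=0,1),\qquad F_{il}=-t_i\sigma_{0l}-2S_{i2}\sigma_{1l}\quad(2\le i\le k).$$
Reading the first index modulo $k+1$, continue by
$$F_{i,l+k+1}=-\sum_{\substack{l<q\le l+k\\ h_q=h_{l+1}}}F_{ql}F_{iq}. \tag{5.2}$$
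We call $u$ *regular* if $u_0,\dots,u_k$ are linearly independent, $S_{0k}\ne0$, and all $F_{il}$ are nonzero. This is a condition on $u$, $Q$, and $T$ only.

**Lemma 5.3.** *For almost every $(Q,T)$, almost every unit vector is regular.*

*Proof.* By Fubini's theorem, it suffices to fix $u$ and treat almost every $(Q,T)$. Consider linear independence together with the conditions $S_{01}\ne0$, $S_{0k}\ne0$, and $\sigma_{0l}\ne0$ for $l\le k$. By the determinant formula for Gram–Schmidt, each requires that a minor of $(\langle u_i,u_l\rangle)$ be nonzero, and these minors are polynomials in $Q$.

The conditions hold when $u_i=u+\phi_i$ for $1\le i\le k$, with $u,\phi_1,\dots,\phi_k$ orthonormal. This case is realized by $Q(x)=-\sum_{i<k}\ell_i(x)^2u_{i+1}$, where the linear forms $\ell_i$ are dual to the $u_i$. Hence the conditions hold for almost every $Q$. Fix such a $Q$.

The linear map $T\mapsto(t_2,\dots,t_k)$ is onto. It thus suffices to show that each $F_{il}$ is a nonzero polynomial in these variables. Order monomials lexicographically with $t_2\succ\dots\succ t_k\succ1$. Set $t_0=t_1=1$, and extend $t_i$ with period $k+1$. Define monomials $M_l=t_l$ for $l\le k$ and $M_{l+k+1}=M_lM_{l+1}$. We claim that
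$$q\ge1\ \text{ and }\ h_q=h_{q+1}\quad\Longrightarrow\quad M_q\succ M_{q+1}. \tag{5.3}$$
This is clear for $2\le q\le k$, since $M_{k+1}=1$. It is vacuous for $q=1$ and $q=k+1$. For $q=l+k+1$ with $l\ge1$, the hypothesis forces $h_l=h_{l+1}=h_{l+2}$. Then $M_l\succ M_{l+2}$ by induction, which gives (5.3).

We now show by induction that $F_{il}$ has leading monomial $t_iM_l/t_l$. This holds for $l\le k$. In (5.2), the term with index $q$ has leading monomial $t_iM_lM_q/t_l$. By (5.3), this is strictly largest for $q=l+1$, so it cannot cancel. ∎

**Lemma 5.4.** *Let $u$ be regular, let $r_0=\varepsilon u$, and fix $j\ge k$. For small $\varepsilon>0$, there is no breakdown up to step $j$. With $\mathcal L=\operatorname{span}\{v_0,\dots,v_k\}$, we have for all $i,l\le j$*
$$v_l=v_{l\bmod(k+1)}+O(\varepsilon^2),\qquad \|r_j\|\asymp\varepsilon^{a_j},\qquad|\alpha_j|\asymp\varepsilon^{a_{j+1}}, \tag{5.4}$$
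$$\langle v_i,z_l\rangle=\varepsilon^{b_l+\chi_i}(F_{il}+O(\varepsilon)),\qquad \operatorname{dist}(z_l,\mathcal L)=O(\varepsilon^{b_l+1}). \tag{5.5}$$
*In particular, $\|z_l\|\asymp\varepsilon^{b_l}$. The constants may depend on $j$.*

*Proof.* By the first estimate in (5.4), it suffices to prove (5.5) for $i\le k$.

Let $j=k$. By (2.6), $r_l=\varepsilon^{2^l}(u_l+O(\varepsilon))$ for $l\le k$. Hence $v_i=\phi_i+O(\varepsilon)$ and $\beta_{il}=\varepsilon^{2^l}(S_{il}+O(\varepsilon))$, which gives (5.4).

By (2.5) and (2.6), the right-hand side of (2.3) is $-2r_1-T(r_0)+O(\varepsilon^4)$ at step $0$. It is $-2r_2+O(\varepsilon^6)$ at step $1$, and $O(\varepsilon^{2^{l+1}})$ at step $l\ge2$. Solving this triangular system gives
$$z_l=-(\sigma_{0l}+O(\varepsilon))\Big(\frac{2r_1}{\varepsilon}+\varepsilon^2T(u)\Big)-(\sigma_{1l}+O(\varepsilon))\frac{2r_2}{\varepsilon^2}+O(\varepsilon^3).$$
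Since $r_1\in\operatorname{span}\{v_0,v_1\}$ exactly, (5.5) follows.

Assume the assertions for $j$, and put $l=j-k$. By Lemma 5.2, $\|r_j\|^2/|\alpha_j|=O(\varepsilon^{b_l+2})$. Thus Lemma 5.1 applies, and $\widetilde z$ satisfies (5.5) in place of $z_l$. Its distance from $\operatorname{span}\{v_l,\dots,v_j\}$ is $O(\varepsilon^{2})$. Together with $F_{l+1,l}\ne0$, this gives (5.4) for $j+1$.

Lemma 5.2 also gives $\alpha_j=O(\varepsilon^{b_{j+1}+2})$, so
$$\nu z_{j+1}=-\sum_{q=l+1}^j\varepsilon^{b_l+\chi_q}(F_{ql}+O(\varepsilon))\,z_q+O(\varepsilon^{b_{j+1}+2}).$$
The term with index $q$ has exponent $b_l+h_q\ge b_l+h_{l+1}=b_{j+1}$, with equality exactly for the indices in (5.2). Inserting (5.5) for $z_q$ gives (5.5) for $z_{j+1}$. ∎

### 5.3. The order of convergence

Lemma 5.4 covers finitely many steps as $\varepsilon\to0$. We now fix $\varepsilon$ and follow the whole trajectory.

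**Theorem 5.5.** *Let Assumption 2 hold, and let $u$ be regular. For all small $\varepsilon>0$, the iteration started near $x^*$ with $r_0=\varepsilon u$ never breaks down, and $-\tau^{-j}\log\|x_j-x^*\|$ has a finite positive limit. Moreover,*
$$\lim_{j\to\infty}\frac{\log\|x_{j+1}-x^*\|}{\log\|x_j-x^*\|}=\tau,\qquad \lim_{j\to\infty}\frac{\log\|W_j\|}{\log\|x_{j-k+1}-x^*\|}=\tau^2-1<1 .$$
*For every nonsingular $A$ and almost every $(f''(x^*),f'''(x^*))$, the set of starting points with these properties has Lebesgue density one at $x^*$.*

*Proof.* Write $\|z_l\|=\varepsilon^{\lambda_l}$ and $|\alpha_l|=\varepsilon^{\omega_{l+1}}$, and put $K=10/(\tau-1)$. Let $N>k$ be a large integer, chosen below in terms of $k$ alone. We prove by induction on $j\ge N$ that step $j$ is defined, that $\frac12|\alpha_{j-1}|\le\|r_j\|\le2|\alpha_{j-1}|$, and that
$$|\lambda_l-b_l|\le10\tau^{l-N}-4\qquad(N-k\le l\le j), \tag{5.6}$$
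$$|\omega_l-a_l|\le K\tau^{l-N}\qquad(N\le l\le j+1), \tag{5.7}$$
$$\|v_l-v_{l-k-1}\|\le\varepsilon^l,\qquad\angle(z_l,z_{l-k})\le\varepsilon^l\qquad(N<l\le j). \tag{5.8}$$
Angles are taken between lines. For $j=N$ and small $\varepsilon$, these statements follow from Lemmas 5.1 and 5.4, because $\tau^k=1+1/\tau<2$.

Assume them for $j$. Lemma 5.4 gives $|\langle v_i,z_l\rangle|\ge c\varepsilon\|z_l\|$ for $i,l\le N$. By (5.8), each later $v_i$, and the line of each later $z_l$, lies within $2\varepsilon^{N+1}$ of one with index at most $N$. Therefore
$$|\langle v_i,z_l\rangle|\ge\varepsilon^2\|z_l\|\qquad(i,l\le j). \tag{5.9}$$

Now put $l=j-k$ and consider the quantities
$$\|z_l\|,\qquad\frac{\alpha_{j-1}^2}{|\alpha_j|\,\|z_l\|},\qquad\frac{\|z_q\|}{\|z_{l+1}\|}\quad(l+1<q\le j),\qquad\frac{|\alpha_j|}{\|z_l\|\|z_{l+1}\|}.$$
By (5.6), (5.7), and Lemma 5.2, their logarithms to base $\varepsilon$ are, up to errors $C\tau^{j-N}$, at least
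$$h_l-1,\qquad a_j-b_j,\qquad h_{l+2}-h_{l+1}-1,\qquad a_{j+1}-b_{j+1}.$$
For large $N$, Lemma 5.2 bounds all four logarithms below by $(c-C\tau^{-N})\tau^j$, where $c$ and $C$ depend only on $k$. Choose $N$ so that this is at least $j+5$ for all $j\ge N$.

Lemma 5.1 now applies, and with (5.9) it yields
$$\|r_{j+1}\|=|\alpha_j|(1+O(\varepsilon^{j+5})),\qquad v_{j+1}=v_l+O(\varepsilon^{j+5}),$$
$$\alpha_{j+1}=\alpha_j\langle v_{l+1},z_l\rangle(1+O(\varepsilon^{j+3})),$$
$$z_{j+1}=-\langle v_{l+1},z_l\rangle\big(z_{l+1}+O(\varepsilon^{j+3}\|z_{l+1}\|)\big).$$
The constants do not depend on $j$. So, for $\varepsilon$ below a threshold independent of $j$, we obtain the bound on $\|r_{j+1}\|$, the estimates (5.8) for $j+1$, and
$$|\lambda_{j+1}-\lambda_l-\lambda_{l+1}|\le3,\qquad|\omega_{j+2}-\omega_{j+1}-\lambda_l|\le3. \tag{5.10}$$
Recall that $b_{j+1}=b_l+b_{l+1}+\chi_{l+1}$ and $a_{j+2}=a_{j+1}+b_l+\chi_{l+1}$. Hence
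$$|\lambda_{j+1}-b_{j+1}|\le10(1+\tau)\tau^{l-N}-8+4=10\tau^{j+1-N}-4,$$
$$|\omega_{j+2}-a_{j+2}|\le K\tau^{j+1-N}+10\tau^{l-N}\le K\tau^{j+2-N}.$$
This closes the induction.

By (5.10), $\lambda_l$ satisfies the recurrence of $h_l$ with bounded forcing. Since $\tau>1$ is a simple dominant root, variation of constants shows that $\lambda_l/\tau^l$ has a limit $\lambda_*$. It is positive by the choice of $N$. Summing the second relation in (5.10) gives
$$\frac{\omega_j}{\tau^j}\longrightarrow\frac{\lambda_*}{\tau^{k+1}(\tau-1)}=\frac{\lambda_*}{\tau^2-1}.$$
Since $\|x_j-x^*\|\asymp\|r_j\|\asymp\varepsilon^{\omega_j}$, the assertions on the error follow. For large $j$, the column $z_{j-k+1}$ dominates both the other columns of $Z_j$ and the term $(J_j-A)P_j=O(\|r_j\|)$. Thus $\|W_j\|\asymp\varepsilon^{\lambda_{j-k+1}}$, which gives the second limit.

Finally, the initial residuals with these properties form a Borel set. For almost every $(Q,T)$, Lemma 5.3 shows that this set contains an initial segment of almost every ray from the origin. Dominated convergence in polar coordinates gives density one, and the local diffeomorphism $x\mapsto-f(x)$ preserves this property. ∎

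For example, when $k=2$, the residuals $r_0,r_1,r_2,\dots$ have the exponents
$$1,\ 2,\ 4,\ 4,\ 5,\ 7,\ 8,\ 10,\ 14,\ 17,\ 22,\ 30,\ \dots$$
in $\varepsilon$, compared with $1,2,4,8,16,\dots$ for Newton's method. The order $\tau_2$ is the plastic number. The same polynomials $\tau^{k+1}-\tau-1$ occur in Brent's analysis of successive interpolation for scalar problems [1, Chapter 3].

**Remark 5.6.** The loss of order comes from discarding $(p_{j-k},v_{j-k})$ between the orthogonalization and the update. If this pair is also used in (2.2), the last term in (5.1) disappears. Exact inner solves then give the Newton step whenever there is no breakdown.

## 6. Conclusion and future work

Truncation discards old directions, but their errors survive in the newer ones. In nlGCRO, these errors fade geometrically when $J_f(x^*)$ is symmetric positive definite, which yields local convergence for all $m$ and all $k<n$. For nonsymmetric Jacobians, they can prevent convergence even with exact inner solves, as shown for $n=2$ and $k=1$. In nlGMRESR and nlLGMRES with exact inner solves and $2\le k<n$, they generically fade more slowly than the Jacobian varies over the window, and they fix the order at $\tau_k$.

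Several questions remain open. The proof of Theorem 5.5 needs $\tau_k^2<2$, so it does not determine the order for $k=1$. We have proved sharpness of the criterion $\Gamma_k(A)<1$ only in the plane. Finally, our results are asymptotic and assume exact arithmetic. Since the first $k$ steps in (5.1) are Newton steps, the practical effect of the lower order for large windows calls for a numerical study.
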